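\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{UWB and IMU Stochastic Navigation Filter: A Short Proof of Global
Ultimate Boundedness in Mean Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hashim, Eltoukhy, and
Vamvoudakis that their filter for Ultra-wideband (UWB) and Inertial
Measurement Unit (IMU) fusion has almost semi-globally uniformly ultimately
bounded (SGUUB) errors in mean square. As in the original analysis, the
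acceleration and the noise intensity are bounded and the reconstructed
position is exact. The attitude error lies in a compact group, and all other
errors obey one stable linear equation with a bounded input. Variation of
constants then proves the theorem without a Lyapunov function, for every
initial state, all positive gains, and all moments. A separate result, not
needed for that proof, shows that the ultimate mean-square error is at most
a constant times the noise variance, provided the direction measurements
are exact and non-collinear and the noise is uniformly nondegenerate.
\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ehicles} operating without satellite positioning can
recover their attitude, position, and linear velocity by combining an IMU
with UWB ranges to fixed anchors. Nonlinear complementary filters suit this
task because they are inexpensive and can be analyzed far from the true
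state. The attitude filter of Mahony, Hamel, and Pflimlin \cite{mahony} is
the basic example. Navigation observers with this type of attitude
correction have been developed for position measurements \cite{berkane},
velocity measurements \cite{wang}, and UWB ranging \cite{hashimDet}.

Hashim, Eltoukhy, and Vamvoudakis \cite{source} introduced a stochastic
filter of this kind on the group $\mathbb{SE}_2(3)$, with an adaptive
estimate of the noise bound. Their main result \cite[Theorem 1]{source}
states that the closed-loop signals are almost SGUUB in mean square. Their
argument, the only earlier one known to us, combines an exponential attitude
potential with a quartic function of the position and velocity errors. It
uses trace inequalities on $\SO$, two matrix positivity conditions on the
design constants, and a stochastic Lyapunov theorem \cite{deng}. The
resulting decay rate depends on $1+\Tr\{\tilde R(t)\}$, where $\tilde R$ is
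the attitude error. This quantity is random and can vanish, although the
last step of the argument treats the rate as a positive constant.

Deterministic observer theory suggests a more direct route. Berkane and
Tayebi \cite[Appendix A]{berkane} begin their analysis by bounding a
translational error that obeys a Hurwitz equation with an a priori bounded
input. This is the closest precedent for the proof below. Wang and Tayebi
\cite{wang} also isolate a linear subsystem, and they use the compactness of
$\SO$ when applying the almost global robustness theory of Angeli and Praly
\cite{angeli}. That a leakage term keeps an adaptive parameter bounded goes
back to Ioannou and Kokotovi\'c \cite{ioannou}. None of these ideas is new
here. Our observation is that together they settle the stochastic theorem of
\cite{source}. The contributions are the following:
\begin{enumerate}
\item[1)] The theorem is proved under the hypotheses used in \cite{source},
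from one linear equation and without any lemma of that paper
(Theorem~\ref{thm:main}).
\item[2)] The same proof makes the bound global and explicit, for all
positive gains and all moments.
\item[3)] As a supplement, the ultimate mean-square error is bounded by a
multiple of the noise variance, for exact non-collinear direction
measurements and uniformly nondegenerate noise (Theorem~\ref{thm:acc}).
\end{enumerate}

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:prob}
describes the model. Section~\ref{sec:filter} recalls the filter and
contains the whole proof of the main theorem. Section~\ref{sec:acc} states
the supplement, which is proved in the Appendix. Section~\ref{sec:con} is a
summary.

\section{Preliminaries}\label{sec:pre}

\begin{table}[t]
\centering
\caption{Nomenclature}
\begin{tabular}{lcl}
\toprule
$R,P,V$ &:& Attitude, position, and velocity of the vehicle\\
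$\hat R,\hat P,\hat V$ &:& Their estimates\\
$\tilde R,\tilde P,\tilde V$ &:& Their estimation errors\\
$\Omega,a$ &:& Angular velocity and apparent acceleration\\
$r_i,v_i$ &:& Inertial direction and its measurement\\
$P_y$ &:& Position computed from UWB data\\
$\sigma,\hat\sigma,\tilde\sigma$ &:& Noise bound, its estimate, and the error\\
$q$ &:& Noise level, $q=\|\sigma\|$\\
\bottomrule
\end{tabular}
\end{table}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\|\cdot\|_F$ for the Frobenius norm, and
$\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. The rotation group is $\SO$, and
$[y]_\times$ is the matrix with $[y]_\times v=y\times v$. For $R\in\SO$,
\[
\|R\|_{\rm I}=\tfrac14\Tr\{\I-R\}=\tfrac18\|\I-R\|_F^2\in[0,1].
\]

Besides It\^o's formula, two textbook facts of stochastic calculus are used
\cite{karatzas,krylov}. First, suppose that the coefficients of an It\^o
equation are progressively measurable, and are bounded and Lipschitz in the
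state on compact sets of times and states, with nonrandom constants. Then
the equation has a unique strong solution until the state leaves every
compact subset of its domain. Second, for a standard Brownian motion
$\beta$, a progressively measurable matrix $F$, and $p\ge2$,
\begin{equation}\label{eq:bdg}
\Big\|\int_{t_0}^tF\,d\beta\Big\|_{L^p}
\le C_p\Big\|\Big(\int_{t_0}^t\|F\|_F^2\,ds\Big)^{1/2}\Big\|_{L^p}.
\end{equation}
The mean-square case is the It\^o isometry, with $C_2=1$. The general case
is the Burkholder--Davis--Gundy inequality.

\section{Problem Formulation}\label{sec:prob}

\subsection{UWB and IMU Measurements}

The UWB data provide a least-squares position $P_y$, by either time of
arrival or time difference of arrival. The anchor assumption of
\cite{source} serves to make $P_y$ available, and the analysis there takes
$P_y=P$.

The accelerometer and the magnetometer provide normalized body-frame
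measurements $v_1,v_2,v_3$ of constant inertial unit vectors $r_1,r_2,r_3$.
They carry weights $s_i>0$ with $s_1+s_2+s_3=3$. The analysis in
\cite{source} uses $v_i=R^\top r_i$. For the main theorem, the $v_i$ may be
any progressively measurable unit vectors.

The measured angular velocity and acceleration are
\begin{equation}\label{eq:noise}
\Omega_m\,dt=\Omega\,dt+\Q\,d\beta_\Omega,\quad
a_m\,dt=a\,dt+\Q\,d\beta_a,
\end{equation}
where $\beta_\Omega,\beta_a$ are standard Brownian motions in
$\mathbb{R}^3$ for a common filtration, and $\Q(t)$ is diagonal and
nonnegative. Put $\sigma_j=\sup_t\Q_{j,j}(t)$ and $q=\|\sigma\|$, so that
$\|\Q\|_F\le q$.

\subsection{Navigation Problem}

With $\vec g$ the gravity vector, the vehicle obeys
\begin{equation}\label{eq:true}
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+\vec g .
\end{equation}

\begin{assum}\label{as:one}
The signals $\Omega,a,\Q$ are measurable, locally bounded functions of
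time. Moreover $q<\infty$, $c_a=\sup_t\|a(t)\|<\infty$, and $P_y=P$.
\end{assum}

These are the working hypotheses of \cite{source}, where $c_a$ is
introduced in the course of the proof.

\begin{defn}\label{def:sguub}
An error signal $\zeta$ is SGUUB in mean square if, for each compact set
$\Xi$ of initial states, there are constants $k_c,t_c$ such that
$\E\|\zeta(t)\|^2\le k_c$ for all $t\ge t_0+t_c$ whenever the state at time
$t_0$ lies in $\Xi$. The word ``almost'' allows a null set of initial
attitudes to be excluded. The property is global if no state is excluded
and $k_c$ does not depend on $\Xi$.
\end{defn}

This is the mean-square form of \cite[Definition 1]{source}. That definition
misprints $t$ as $t_0$ and $t_c$ as $k_c$ in its final inequality; compare
\cite[Definition 1]{hashimSE3}.

\section{Stochastic Navigation Filter}\label{sec:filter}

Let $k_1,k_v,k_a,k_\sigma,\gamma_\sigma,\varepsilon$ be positive gains, and
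abbreviate $k_p=k_v/\varepsilon$ and $\mu=k_\sigma\gamma_\sigma$. With
$\hat v_i=\hat R^\top r_i$, the correction terms of \cite{source} are
\begin{equation}\label{eq:corr}
\left\{\begin{aligned}
E_r&=\tfrac14\textstyle\sum_i s_i(1-v_i^\top\hat v_i)\\
z&=\textstyle\sum_i s_i\,v_i\times\hat v_i\\
f&=\tfrac18(E_r+2)e^{E_r}\diag(z)z\\
w_\Omega&=-\tfrac{k_1}{2}\hat Rz
 -\tfrac{E_r+2}{8(E_r+1)}\hat R\,\diag(z)\hat\sigma\\
w_V&=-k_p(P_y-\hat P)-[w_\Omega]_\times\hat P\\
w_a&=-k_a(P_y-\hat P)-[w_\Omega]_\times\hat V
\end{aligned}\right.
\end{equation}
where the trace defining $E_r$ in \cite{source} has been evaluated. The
filter is
\begin{equation}\label{eq:filter}
\left\{\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m]_\times-[w_\Omega]_\times\hat R\\
\dot{\hat P}&=\hat V-[w_\Omega]_\times\hat P-w_V\\
\dot{\hat V}&=\hat Ra_m+\vec g-[w_\Omega]_\times\hat V-w_a\\
\dot{\hat\sigma}&=\gamma_\sigma f-\mu\hat\sigma .
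\end{aligned}\right.
\end{equation}
The filter is posed with $\hat R\in\SO$, so its first equation is read in
the Stratonovich sense. Explicitly, the It\^o form has the additional drift
$\frac12\hat R(\Q^2-\Tr\{\Q^2\}\I)$. Then $Y=\hat R\hat R^\top$ solves
$\dot Y=Y[w_\Omega]_\times-[w_\Omega]_\times Y$, so $Y\equiv\I$ and $\hat R$
does remain a rotation.

The errors are $\tilde R=R\hat R^\top$, $\tilde P=P-\hat P$,
$\tilde V=V-\hat V$, and $\tilde\sigma=\sigma-\hat\sigma$. Define
\[
x=\begin{bmatrix}\tilde P\\ \tilde V\\ \tilde\sigma\end{bmatrix},\qquad
H=\begin{bmatrix}-k_p\I&\I&0\\-k_a\I&0&0\\0&0&-\mu\I\end{bmatrix}.
\]
The eigenvalues of $H$ are the roots of $(s^2+k_ps+k_a)(s+\mu)$, all of
which have negative real part. Hence there are $m,\nu>0$, depending only on
the gains, with $\|e^{Ht}\|\le me^{-\nu t}$ for $t\ge0$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:one} hold. For all positive gains and every initial
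state, the system \eqref{eq:noise}--\eqref{eq:filter} has a unique strong
solution on $[t_0,\infty)$. It satisfies $\|\tilde R\|_{\rm I}\le1$,
$0\le E_r\le\frac32$, and, for every $p\ge2$,
\begin{equation}\label{eq:main}
\|x(t)\|_{L^p}\le me^{-\nu(t-t_0)}\|x(t_0)\|+B_p,
\end{equation}
where
\[
B_p=\frac m\nu\,(2c_a+\mu q+18\gamma_\sigma)+\frac{C_p\,mq}{\sqrt{2\nu}}.
\]
In particular, the closed-loop error
$\zeta=[\|\tilde R\|_{\rm I},E_r,x^\top]^\top$ is globally uniformly
ultimately bounded in mean square, and hence almost SGUUB in mean square.
\end{thm}

\begin{proof}
Since $v_i$ and $\hat v_i$ are unit vectors, $\sum_is_i=3$, and
$\frac7{16}e^{3/2}<2$, one has
\begin{equation}\label{eq:apriori}
0\le E_r\le\tfrac32,\qquad\|z\|\le3,\qquad\|f\|\le2\|z\|^2\le18 .
\end{equation}
The equations for $(\hat R,\hat\sigma)$ do not involve $(\hat P,\hat V)$,
and their coefficients are smooth in the state near
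$\SO\times\mathbb{R}^3$. Their unique local solution is global, because
$\hat R\in\SO$ and the last line of \eqref{eq:filter} gives
\begin{equation}\label{eq:S}
\|\hat\sigma(t)\|\le S:=\max\{\|\hat\sigma(t_0)\|,18/k_\sigma\}.
\end{equation}

Substitute $w_V$ and $w_a$ into \eqref{eq:filter}. The terms in $w_\Omega$
cancel from the position and velocity equations. Subtracting from
\eqref{eq:true} leaves
\begin{equation}\label{eq:linear}
dx=(Hx+b)\,dt+G\,d\beta_a,
\end{equation}
\[
b=\begin{bmatrix}0\\(R-\hat R)a\\ \mu\sigma-\gamma_\sigma f\end{bmatrix},
\qquad G=\begin{bmatrix}0\\-\hat R\Q\\0\end{bmatrix}.
\]
The processes $b$ and $G$ are already determined, and
\[
\|b\|\le2c_a+\mu q+18\gamma_\sigma,\qquad \|G\|_F\le q .
\]
The unique solution of \eqref{eq:linear} is
\begin{equation}\label{eq:voc}
x(t)=e^{H(t-t_0)}x(t_0)+\int_{t_0}^te^{H(t-s)}(b\,ds+G\,d\beta_a).
\end{equation}
The $ds$ integral has norm at most $(m/\nu)\sup\|b\|$. By \eqref{eq:bdg},
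the stochastic integral has $L^p$ norm at most $C_pmq/\sqrt{2\nu}$. This
proves \eqref{eq:main}. Definition~\ref{def:sguub} therefore holds with
$k_c=\frac{13}4+(1+B_2)^2$ and
$t_c=\nu^{-1}\ln(1+m\max_\Xi\|x(t_0)\|)$.
\end{proof}

\begin{rem}
The case $p=4$ covers the quartic quantities in the Lyapunov function of
\cite{source}. The signals $\hat\sigma$ and $w_\Omega$ are bounded along
every path, by \eqref{eq:apriori} and \eqref{eq:S}. Consequently
$\hat P,\hat V,w_V,w_a$ are bounded in $L^p$ whenever the true $P$ and $V$
are bounded. The velocity noise is written with $R\Q$ in place of
$\hat R\Q$ in \cite{source}, which does not change $\|G\|_F$.
\end{rem}

\section{Size of the Ultimate Error}\label{sec:acc}

The proof of \cite[Theorem 1]{source} is now complete. It also shows that
ultimate boundedness alone says nothing about attitude accuracy, since the
attitude correction played no role.

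The argument in \cite{source} aims at more than its theorem states. It ends
with a bound consisting of a decaying exponential and a multiple of $q^2$,
whose constants involve the state-dependent rate mentioned in the
Introduction. We prove a bound of this form with nonrandom constants under
the following assumption.

\begin{assum}\label{as:two}
The $r_i$ are not all collinear, and $v_i=R^\top r_i$. Moreover $q>0$, and
there is $\kappa>0$ with $\Q_{j,j}(t)\ge\kappa q$ for all $j$ and $t$.
\end{assum}

The first sentence is also used in \cite{source}. It makes
$\overline M=\sum_is_i(\I-r_ir_i^\top)$ positive definite, with smallest
eigenvalue $\underline\lambda>0$. The lower bound on $\Q$ is an additional
hypothesis, and we do not claim Theorem~\ref{thm:acc} without it. It holds
for every constant positive definite $\Q$, with a value of $\kappa$ that is
unchanged when $\Q$ is rescaled.

\begin{thm}\label{thm:acc}
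Let Assumptions~\ref{as:one} and \ref{as:two} hold, let $t_0=0$, and put
$\mathcal E=\|\tilde R\|_{\rm I}+\|x\|^2$. There are $c,C>0$, depending
only on the gains, $c_a$, $\underline\lambda$, and $\kappa$, with the
following properties.
\begin{enumerate}
\item[(i)] For every initial state,
$\limsup_{t\to\infty}\E[\mathcal E(t)]\le Cq^2$.
\item[(ii)] If $k_1\underline\lambda\,(1+\Tr\{\tilde R(0)\})^{1/2}>3S$,
with $S$ as in \eqref{eq:S}, then
\[
\E[\mathcal E(t)]\le C_0(e^{-ct}+q^2),\qquad t\ge0,
\]
where $C_0$ may depend also on
$\tilde R(0),\tilde P(0),\tilde V(0),\hat\sigma(0)$, but not on $q$.
\end{enumerate}
\end{thm}

Unless $\tilde R(0)$ is a half-turn, the condition in (ii) holds for all
sufficiently large $k_1$. In this sense (ii) is an almost semi-global
statement.

\section{Conclusion}\label{sec:con}

The position, velocity, and adaptation errors of the filter in \cite{source}
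form a stable linear system, which the attitude enters only through bounded
terms. With bounded acceleration and noise intensity and an exact
reconstructed position, this fact gives global ultimate boundedness of all
moments for all positive gains. An analysis of the attitude dynamics is
needed only for the finer question of accuracy. For exact non-collinear
direction measurements and uniformly nondegenerate noise, that analysis
bounds the ultimate mean-square error by a multiple of the noise variance.

\section*{Appendix}
\begin{center}
\textbf{Quaternion Error Dynamics and Proof of Theorem~\ref{thm:acc}}
\end{center}

For $q\ge1$ both claims follow from \eqref{eq:main}, so let $q<1$. The
constants $c,C,C_0$ may change from line to line, with the dependence stated
in the theorem. For a scalar It\^o process $Y$, let $\LL Y$ be its drift and
$\Gamma Y$ its rate of quadratic variation. Thus
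$\LL\phi(Y)=\phi'(Y)\LL Y+\frac12\phi''(Y)\Gamma Y$. All scalar processes
below are bounded and have bounded coefficients, so
$\frac d{dt}\E[Y]=\E[\LL Y]$ for almost every $t$.

We use the usual attitude potential $E_r$ \cite{mahony}, together with a
term smoothed at the scale of the noise near the half-turns. Modifying a
potential on this scale near unstable critical points is an idea from the
theory of small-noise diffusions; see \cite{menz}.

\emph{Step 1: Error dynamics.}
Choose a continuous unit quaternion $(\eta,\xi)$ with $\eta(0)\ge0$ and
$\tilde R=\I+2\eta[\xi]_\times+2[\xi]_\times^2$. Then
$\|\tilde R\|_{\rm I}=\|\xi\|^2$ and $\|R-\hat R\|=2\|\xi\|$. Substitution
into $E_r=\frac14\sum_is_i(1-r_i^\top\tilde Rr_i)$ and
$\hat Rz=\sum_is_i(\tilde R^\top r_i)\times r_i$ gives
\begin{equation}\label{eq:ident}
E_r=\tfrac12\xi^\top\overline M\xi,\qquad
\hat Rz=2(\eta\I-[\xi]_\times)\overline M\xi .
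\end{equation}
Since $\|\overline M\|\le3$ and $\|\eta\I\pm[\xi]_\times\|=1$, it follows
that $\|z\|\le6\|\xi\|$. Also $\xi^\top\hat Rz=4\eta E_r$.

From \eqref{eq:noise}, \eqref{eq:true}, and \eqref{eq:filter},
\[
d\tilde R=\tilde R[w_\Omega]_\times dt-[R\Q\circ d\beta_\Omega]_\times\tilde R .
\]
The noise thus multiplies $(\eta,\xi)$ on the left by the pure quaternion
$-\frac12R\Q\circ d\beta_\Omega$. A pure quaternion $y$ has square
$-\|y\|^2$, so the It\^o correction is $-\frac18\|\Q\|_F^2(\eta,\xi)$.
Using $[Ry]_\times\tilde R=\tilde R[\hat Ry]_\times$ and writing
$d\omega=w_\Omega dt-\hat R\Q\,d\beta_\Omega$, one obtains the It\^o
equations
\begin{equation}\label{eq:quat}
\left\{\begin{aligned}
d\eta&=-\tfrac12\xi^\top d\omega-\tfrac18\|\Q\|_F^2\,\eta\,dt\\
d\xi&=\tfrac12(\eta\I+[\xi]_\times)\,d\omega-\tfrac18\|\Q\|_F^2\,\xi\,dt .
\end{aligned}\right.
\end{equation}
The coefficient $\frac{E_r+2}{8(E_r+1)}$ in $w_\Omega$ lies in
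$(0,\frac14]$. Hence
\begin{equation}\label{eq:eta}
\begin{gathered}
|\LL\eta-k_1E_r\eta|\le\tfrac34\|\xi\|^2\|\hat\sigma\|+\tfrac18q^2,\\
\Gamma\eta\ge\tfrac14\kappa^2q^2\|\xi\|^2 .
\end{gathered}
\end{equation}

\emph{Step 2: A drift inequality.}
The entries of $f$ are nonnegative, so
$\hat\sigma_j(t)\ge-e^{-\mu t}\|\hat\sigma(0)\|$. Thus
$\hat\sigma_j\ge-k_1$ for all $j$ after a nonrandom time $t_1$ independent
of $\Q$. For $t\ge t_1$, equations \eqref{eq:ident} and \eqref{eq:quat} give
\begin{equation}\label{eq:d1}
\LL E_r\le\tfrac14(\hat Rz)^\top w_\Omega+\tfrac38q^2
\le-\tfrac{k_1}{16}\|z\|^2+q^2 .
\end{equation}
The function $\|\hat\sigma(t)\|$ is Lipschitz in $t$, and by
\eqref{eq:apriori},
\begin{equation}\label{eq:d2}
\LL\|\hat\sigma\|\le-\mu\|\hat\sigma\|+2\gamma_\sigma\|z\|^2 .
\end{equation}
Put $\rho=\sqrt{\eta^2+q^2}$. From \eqref{eq:eta} and
$\eta^2\rho^2+q^4\ge\rho^4/2$,
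\begin{align}
\LL\rho&\ge\Big(\frac{k_1\underline\lambda\eta^2}{2\rho}
+\frac{\kappa^2q^4}{8\rho^3}\Big)\|\xi\|^2-\|\hat\sigma\|-q^2\nonumber\\
&\ge c\rho\|\xi\|^2-\|\hat\sigma\|-q^2 .\label{eq:d3}
\end{align}
Now define
\[
W=\sqrt{1+q^2}-\rho+\frac2\mu\|\hat\sigma\|+\frac{64}{k_1k_\sigma}E_r .
\]
Because $\sqrt{1+q^2}-\rho=\|\xi\|^2/(\sqrt{1+q^2}+\rho)$,
\begin{equation}\label{eq:equiv}
c(\|\xi\|^2+\|\hat\sigma\|)\le W\le C(\|\xi\|^2+\|\hat\sigma\|),
\end{equation}
and $\max\{q,1-W\}\le\rho\le\sqrt2$. When
\eqref{eq:d1}--\eqref{eq:d3} are combined, the terms in $\|z\|^2$ cancel
and $\LL W\le-c\rho\|\xi\|^2-\|\hat\sigma\|+Cq^2$. The diffusion
coefficients of $\rho$ and $E_r$ have norm at most $Cq\|\xi\|$. Therefore,
for $t\ge t_1$,
\begin{equation}\label{eq:W}
\LL W\le-c\rho W+Cq^2,\qquad\Gamma W\le Cq^2W .
\end{equation}

\emph{Step 3: Proof of (i).}
Let $u=\max\{W-\frac12,0\}$, so that $u^3$ is a twice continuously
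differentiable function of $W$. With the constants of \eqref{eq:W}, the
inequalities $\rho\ge q$ and $u\le W$ give
\[
\LL u^3\le3quW(2Cq-cu).
\]
If $cu\ge4Cq$, the right side is at most $-cqu^3$. Otherwise $u<4Cq/c$ and
$W\le\frac12+4C/c$, so both the right side and $cqu^3$ are at most a
constant times $q^3$. In either case $\LL u^3\le-cqu^3+Cq^3$. Hence, for
$t\ge s\ge t_1$,
\begin{equation}\label{eq:u}
\E[u^3(t)]\le e^{-cq(t-s)}\E[u^3(s)]+Cq^2 .
\end{equation}
Next, $\rho W\ge\frac14W-12u^3$. Indeed, $\rho\ge\frac14$ when
$W\le\frac34$, and $W\le3u\le48u^3$ when $W\ge\frac34$. Thus \eqref{eq:W}
yields $\LL W\le-cW+Cu^3+Cq^2$, and \eqref{eq:u} gives
\begin{equation}\label{eq:EW}
\E[W(t)]\le e^{-c(t-s)}\E[W(s)]+C\,\E[u^3(s)]+Cq^2 .
\end{equation}
Let $t\to\infty$ and then $s\to\infty$. By \eqref{eq:u},
$\limsup_t\E[W(t)]\le Cq^2$.

Finally, the input of \eqref{eq:linear} satisfies
\[
\|b\|\le2c_a\|\xi\|+\mu q+2\gamma_\sigma\|z\|^2\le C(\sqrt W+q).
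\]
Minkowski's inequality in \eqref{eq:voc} therefore gives
\begin{multline}\label{eq:xW}
\|x(t)\|_{L^2}\le me^{-\nu t}\|x(0)\|+Cq\\
+C\int_0^te^{-\nu(t-s)}\sqrt{\E[W(s)]}\,ds .
\end{multline}
Together with $\|\tilde R\|_{\rm I}\le CW$, this proves (i).

\emph{Step 4: Proof of (ii).}
Let $y=(\eta,\xi,\hat\sigma)$, and let $y^0=(\eta^0,\xi^0,\hat\sigma^0)$ be
the solution with the same initial value and with $\Q=0$. By \eqref{eq:S}
and the noise-free case of \eqref{eq:eta}, as long as $\eta^0\ge0$,
\[
\dot\eta^0\ge\big(\tfrac12k_1\underline\lambda\eta^0-\tfrac34S\big)
\big(1-(\eta^0)^2\big).
\]
Since $1+\Tr\{\tilde R\}=4\eta^2$, the hypothesis of (ii) says that the
first factor is positive at $t=0$. Thus $\eta^0$ is nondecreasing and tends
to $1$ exponentially. It follows that $\xi^0\to0$, and then
$\hat\sigma^0\to0$ by \eqref{eq:d2}. By \eqref{eq:equiv}, there is a time
$T\ge t_1$, independent of $\Q$, at which $W$ evaluated at $y^0(T)$ is at
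most $\frac12$. As $W$ is Lipschitz in $y$ uniformly in $q$,
\[
u(T)\le C\|y(T)-y^0(T)\| .
\]

Both solutions stay in the compact set
$\{\eta^2+\|\xi\|^2=1,\ \|\hat\sigma\|\le S\}$. Since
$\hat R=\tilde R^\top R$, the noise-free drift is Lipschitz in $y$ on this
set, uniformly in $t$. By \eqref{eq:quat}, the noise adds a drift of norm at
most $q^2$ and a diffusion matrix of Frobenius norm at most $q$. The It\^o
isometry and Gronwall's inequality give
$\E\|y(T)-y^0(T)\|^2\le C_0q^2$. This distance is bounded, so
$\E[u^3(T)]\le C_0q^2$.

Now \eqref{eq:EW} with $s=T$ shows that $\E[W(t)]\le C_0(e^{-ct}+q^2)$ for
$t\ge T$. The same bound holds on $[0,T]$ because $W\le C_0$. Substitution
into \eqref{eq:xW}, with a smaller $c$ if necessary, proves (ii).
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear
complementary filters on the special orthogonal group,'' \emph{IEEE Trans.
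Autom. Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{berkane} S. Berkane and A. Tayebi, ``Nonlinear estimation for
position-aided inertial navigation systems,'' arXiv:2103.13955, 2021.

\bibitem{wang} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using
intermittent linear velocity and vector measurements,'' arXiv:2109.10872,
2021.

\bibitem{hashimDet} H. A. Hashim, A. E. E. Eltoukhy, K. G. Vamvoudakis, and
M. I. Abouheaf, ``Nonlinear deterministic observer for inertial navigation
using ultra-wideband and IMU sensor fusion,'' arXiv:2308.08023, 2023.

\bibitem{source} H. A. Hashim, A. E. E. Eltoukhy, and K. G. Vamvoudakis,
``UWB ranging and IMU data fusion: Overview and nonlinear stochastic filter
for inertial navigation,'' \emph{IEEE Trans. Intell. Transp. Syst.}, 2023,
doi:10.1109/TITS.2023.3309288, arXiv:2308.13393.

\bibitem{deng} H. Deng, M. Krsti\'c, and R. J. Williams, ``Stabilization of
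stochastic nonlinear systems driven by noise of unknown covariance,''
\emph{IEEE Trans. Autom. Control}, vol.~46, no.~8, pp.~1237--1253, 2001.

\bibitem{angeli} D. Angeli and L. Praly, ``Stability robustness in the
presence of exponentially unstable isolated equilibria,'' \emph{IEEE Trans.
Autom. Control}, vol.~56, no.~7, pp.~1582--1592, 2011.

\bibitem{ioannou} P. A. Ioannou and P. V. Kokotovi\'c, ``Instability
analysis and improvement of robustness of adaptive control,''
\emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.

\bibitem{karatzas} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and
Stochastic Calculus}, 2nd~ed. Springer, 1991.

\bibitem{krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}.
Springer, 1980.

\bibitem{hashimSE3} H. A. Hashim, L. J. Brown, and K. McIsaac, ``Nonlinear
stochastic position and attitude filter on the special Euclidean group 3,''
\emph{J. Franklin Inst.}, vol.~356, no.~7, pp.~4144--4173, 2019.

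\bibitem{menz} G. Menz and A. Schlichting, ``Poincar\'e and logarithmic
Sobolev inequalities by decomposition of the energy landscape,''
\emph{Ann. Probab.}, vol.~42, no.~5, pp.~1809--1884, 2014.

\end{thebibliography}
\end{document}
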